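# The Duration of Sequential Scoring Rule Evaluation with Estimated Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long sequential scoring rule evaluation (SSRE) runs when the competing methods are re-estimated on an expanding window and converge to the same forecast. The answer depends on how the parameters are fitted. We give an explicit critical order below which the moments of the stopping time are always finite, and above which they are infinite for all wide boundaries. When each method is fitted by the score used to evaluate it, the tail is of log-normal type if the effective numbers of parameters differ, and of power type if they agree. We find the exact log-normal constant for nested models, and identify the limiting power as a Dirichlet eigenvalue. The results cover smooth scoring rules and mixing time series. In a Gaussian location problem judged by the continuous ranked probability score, fitting by that score gives a stopping time with moments of all orders. Fitting by the sample mean gives one with infinite expectation once the boundaries are wide.

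## 1. Introduction

### 1.1. Motivation

Frazier and Poskitt (2025) propose choosing between two forecasting methods, Q and P, by accumulating their score differences until the total leaves a fixed interval. The parameters may be updated after every observation, either by minimising the evaluation score or by minimising some other loss. Their Corollary 1 states that the stopping time $N$ of this SSRE scheme has a moment generating function near zero, and they use $\mathbb E N$ to plan the sample size.

Suppose that the methods are nested, or overlap, and that the parameters they do not share are redundant. This is a standard situation in forecast comparison. The forecasts now differ only through estimation error, which shrinks as the evaluation proceeds. How long does it take to separate them, and does it matter which loss is used to fit them?

We show that it matters a great deal. There are three main regimes.

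| Fitting loss | Models | Behaviour of $\Pr(N>n)$ | Result |
|---|---|---|---|
| Not the evaluation score | Any, under an asymmetry condition | A power, with explicit wide-boundary exponent | Theorem 1 |
| The evaluation score | Unequal effective dimension | $\exp(-\Theta(\log^2 n))$, with exact constant if nested | Theorem 2 |
| The evaluation score | Equal effective dimension | A power, with exponent vanishing as the boundaries widen | Theorem 3 |

The upper bounds hold for every training sample size and every pair of boundaries. The lower bounds require a large, fixed training sample or, in Theorem 1, wide boundaries. Some such requirement is needed, since with discrete data the scheme may always stop at its first step. The moment generating function fails to exist in all three regimes, so the corollary cited above needs further hypotheses.

### 1.2. Background

Stein (1946) showed that the sequential probability ratio test of Wald (1947) has an exponentially bounded stopping time. Exceptions for composite hypotheses were studied by Wijsman (1971) and Lai (1975). The work closest to ours is Lai and Wijsman (1979), who treat statistics $n\Phi(S_n/n)-h(n)$ of an i.i.d. sum. For logarithmic $h$ their results give the order $\log^2 n$ for $-\log\Pr(N>n)$, so that order is not itself new.

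Confinement of a scalar walk to a curved strip was studied by Portnoy (1978) and Novikov (1981). The two terms in our constant $\rho$ below correspond to the two costs found by Novikov, one for following the strip and one for its narrowness. Breiman (1967) used the Ornstein–Uhlenbeck time change to obtain power tails for square root boundaries, and we use the same device.

The limiting score process for nested and overlapping regressions appears in Clark and McCracken (2001, 2014) and McCracken (2007). Hansen and Timmermann (2015) reduced it to a difference of quadratic forms. Its logarithmic drift is familiar from Wei (1992), and its eigenvalues from Vuong (1989). Such limit theorems do not control the rare events that determine moments. Recent work on sequential forecast comparison provides time-uniform validity (Henzi and Ziegel, 2022; Choe and Ramdas, 2024) and detection times under a fixed advantage (Coelho, 2026).

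To our knowledge the critical moment, its dependence on the fitting loss, and the multivariate constants in Theorems 2 and 3 are new. The statistic treated here is not a function of a sample mean, and the data need not be independent.

### 1.3. Organization of the Paper

Section 2 gives the assumptions. Section 3 approximates the score process and finds the critical moment. Section 4 treats methods fitted by the evaluation score. Section 5 contains examples and Section 6 concludes. The supporting results are proved in the Appendix.

## 2. Preliminaries

### 2.1. Scoring Rules

Let $Z_1,Z_2,\ldots$ be strictly stationary random vectors, where $Z_t$ contains the outcome $Y_t$ and its predictors, and put $\mathscr B_t=\sigma(Z_1,\ldots,Z_t)$. Stack the parameters of both methods in a vector $\theta$. Let $D(\theta,Z_t)\in\mathbb R$ be the score of Q minus that of P, lower scores being better.

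Given $\mathscr B_m$-measurable estimates $\hat\theta_m$ and $R\ge1$ training observations, set
$$
\Delta_n=\sum_{t=R+1}^{R+n}D(\hat\theta_{t-1},Z_t),\qquad N=\inf\{n\ge1:\Delta_n\notin(-a,b)\},\qquad L=a+b,
$$
where $a,b>0$. In the notation of Frazier and Poskitt, $C_n(Q,P)=e^{\Delta_n}$, $k_l=e^{-a}$ and $k_u=e^b$.

Call a random quantity $\zeta$ *sub-Weibull* if $\mathbb E\exp(|\zeta|^c)<\infty$ for some $c>0$. Positive constants $c,C$ may change from line to line.

**A1.** The absolute regularity coefficients of $(Z_t)$ satisfy $\beta_{\rm mix}(k)\le C\exp(-k^c)$.

**A2.** There is a $\theta_0$ with $D(\theta_0,Z_t)=0$ almost surely, and $D(\cdot,z)$ is three times continuously differentiable on a fixed ball about $\theta_0$. The gradient $g_t$ and Hessian $H_t$ of $D(\cdot,Z_t)$ at $\theta_0$ are sub-Weibull, as is the supremum of its third derivative over the ball.

The first clause of A2 expresses the common limit of the two methods. Write $H=\mathbb EH_t$.

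### 2.2. Parameter Estimation

For quantities depending on $m$, write $\zeta\prec v$ if for each $\epsilon>0$ there are $c,C$ such that
$$
\Pr(|\zeta|>m^\epsilon v)\le C\exp(-m^c),
$$
uniformly in all other indices. This relation is preserved by products, and by maxima over polynomially many indices.

**A3.** We have $\hat\theta_m-\theta_0=m^{-1}\sum_{t\le m}\iota_t+r_m$, where $\iota_t=\iota(Z_t)$ is sub-Weibull and $r_m\prec m^{-1}$.

**A4.** The vectors $(g_t,\iota_t)$ are martingale differences for $(\mathscr B_t)$, and are not identically zero.

For independent data, A4 only requires zero means and permits misspecification. For time series it is the first-order condition for the limiting forecast to be conditionally optimal under both the score and the fitting loss. Assumption A3 covers the usual estimators.

**Lemma 1.** *Assume A1, and let $\hat\theta_m$ minimise $\sum_{t\le m}l(\theta,Z_t)$ over a compact convex set. Suppose that $l$ is three times continuously differentiable in $\theta$, and that $l$ and these derivatives have sub-Weibull suprema over the set. Suppose also that $\mathbb El$ has a unique minimiser $\theta_0$, which is interior and has positive definite Hessian $H_l$. Then A3 holds with $\iota_t=-H_l^{-1}\nabla l(\theta_0,Z_t)$.*

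We assume A1–A4 from now on. Write $g_t=G\xi_t$ and $\iota_t=J\xi_t$, where $\xi_t\in\mathbb R^d$ is a linear function of $(g_t,\iota_t)$ with covariance $I$. Define
$$
A=J^\top G,\quad \Lambda=\tfrac12(A+A^\top),\quad K=\tfrac12(A-A^\top),\quad M=\Lambda+J^\top HJ,\quad \nu=\operatorname{tr}\Lambda,
$$
and put $q(u)=u^\top\Lambda u$.

Call the estimation *matched* if $K=M=0$. This holds when each method minimises its own past score, as in Lemma 1. Indeed, $\iota_t=-H^{-1}g_t$ in that case, so $A=-G^\top H^{-1}G=-J^\top HJ$. Moreover,
$$
\nu=\operatorname{tr}(H_P^{-1}\Sigma_P)-\operatorname{tr}(H_Q^{-1}\Sigma_Q),
$$
where $H_P,H_Q$ are the expected Hessians of the two scores and $\Sigma_P,\Sigma_Q$ are the covariances of their gradients. Thus $\nu$ is the difference of the effective numbers of parameters.

If, in addition, Q restricts P to an affine subspace through its limiting parameter, with basis matrix $E$, then $\Lambda\succeq0$. This follows from $H_P^{-1}\succeq E(E^\top H_PE)^{-1}E^\top$.

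## 3. Termination of SSRE with Estimated Parameters

### 3.1. SSRE in Logarithmic Time

Let $dU_s=-\frac12U_s\,ds+dB_s$ be the stationary Ornstein–Uhlenbeck process in $\mathbb R^d$, so that $U_0\sim N(0,I)$. Write $\mathsf P_u$ for its law when started at $u$. Put
$$
\begin{aligned}
X_\tau&=\int_0^\tau U^\top A\,dB+\frac12\int_0^\tau U^\top J^\top HJU\,ds\\
&=\frac12\{q(U_\tau)-q(U_0)-\nu\tau\}+\int_0^\tau U^\top K\,dU+\frac12\int_0^\tau U^\top MU\,ds,
\end{aligned}\tag{1}
$$
where the second line is Itô's formula.

We compare $X_s$ with $\tilde\Delta_s=\Delta_{\lfloor Re^s\rfloor-R}$. The event $N>n$ says that $\tilde\Delta$ stays in $(-a,b)$ up to time $\tau_n=\log(1+n/R)$. Set $\ell=\log2$ and $m_k=2^kR$, and for $k\ge1$ let
$$
e_k=\sup_{(k-1)\ell\le s\le k\ell}\big|(\tilde\Delta_s-\tilde\Delta_{(k-1)\ell})-(X_s-X_{(k-1)\ell})\big|.
$$

**Proposition 1.** *There are constants $C,\gamma,R_0>0$ such that, for every $R$, the data and $U$ can be constructed on a space with a filtration $(\mathscr F_k)_{k\ge0}$ as follows.*

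*(a) The variables $Z_1,\ldots,Z_{m_k}$ and $(U_s)_{s\le k\ell}$ are $\mathscr F_k$-measurable. The increments of $B$ after time $k\ell$ are independent of $\mathscr F_k$.*

*(b) For $k\ge1$, $\Pr(e_k>m_k^{-1/100})\le C\exp(-m_k^{2\gamma})$.*

*(c) Put $\eta_k=\exp(-m_k^\gamma)$. If $R\ge R_0$, there are decreasing events $\mathcal G_k\in\mathscr F_k$ with $\Pr(\mathcal G_0^c)\le\eta_0$ such that, on $\mathcal G_k$,*
$$
e_i\le m_i^{-1/100}\quad(1\le i\le k),\qquad \Pr(\mathcal G_j^c\mid\mathscr F_k)\le\eta_k\quad(j>k).
$$

Part (c) is what allows $R$ to stay fixed. The probabilities we seek are eventually much smaller than the chance of an early coupling failure, so that chance cannot simply be subtracted.

On $\mathcal G_k$ we have $|\tilde\Delta_s-X_s|\le\delta_R$ for $s\le k\ell$, where $\delta_R=\sum_{i\ge1}m_i^{-1/100}$ tends to zero as $R\to\infty$. Define
$$
\Pi(\tau,L)=\Pr\Big(\sup_{s\le\tau}X_s-\inf_{s\le\tau}X_s\le L\Big).
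$$

**Lemma 2.** *(a) For fixed $R$ and $\epsilon>0$,*
$$
\Pr(N>n)\le\Pi\big((1-o(1))\log n,\,L+\epsilon\big)+O(e^{-\log^3n}).
$$

*(b) Let $T$ be a multiple of $\ell$, let $R\ge R_0$ and let $p\ge\eta_0$. Suppose that the events $\mathcal E_i\in\mathscr F_{iT/\ell}$ decrease, and that $\Pr(\mathcal E_{i+1}\mid\mathscr F_{iT/\ell})\ge2p$ on $\mathcal E_i$. Then*
$$
\Pr(\mathcal E_i\cap\mathcal G_{iT/\ell})\ge\{\Pr(\mathcal E_0)-\eta_0\}\,p^i.
$$

*Proof.* For (a), take the first $k$ with $m_k^{2\gamma}\ge\log^3n$, so that $k=O(\log\log n)$. Outside an event of probability $O(e^{-\log^3n})$ we have $\sum_{j>k}e_j\le\epsilon/2$. Then $N>n$ forces the range of $X$ on $[k\ell,\tau_n]$ to be at most $L+\epsilon$, and stationarity gives the bound.

For (b), Proposition 1(c) shows that each step has conditional probability at least $2p-\eta_0\ge p$. ∎

### 3.2. The Critical Moment

A long evaluation requires the estimation errors to cancel the drift of $X$. The following quantity is the smallest relative entropy rate at which a stationary linear diffusion can do so. For $V$ positive definite and $\Omega$ antisymmetric, put
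$$
\mathcal I(V,\Omega)=\tfrac18\operatorname{tr}(V+V^{-1}-2I)+\tfrac12\operatorname{tr}(\Omega V^{-1}\Omega^\top),
$$
$$
\mathcal D(V,\Omega)=\operatorname{tr}(K\Omega)+\tfrac12\operatorname{tr}(MV)-\tfrac12\nu,
$$
and define
$$
\kappa_*=\inf\{\mathcal I(V,\Omega):\mathcal D(V,\Omega)=0\},\qquad\inf\emptyset=\infty.
$$
Note that $\kappa_*<\infty$ whenever $K\ne0$.

**Theorem 1.** *(i) For all $R,a,b$,*
$$
\limsup_{n\to\infty}\frac{\log\Pr(N>n)}{\log n}\le-\kappa_*.
$$

*(ii) If $\kappa_*<\infty$ and $\epsilon>0$, there is an $L_0$ such that $\Pr(N>n)\ge cn^{-\kappa_*-\epsilon}$ for every $R$ and $n$, whenever $\min(a,b)\ge L_0$.*

*(iii) If $K\ne0$, then for any $a,b$ there is a finite $\kappa$ such that $\Pr(N>n)\ge cn^{-\kappa}$ for all large $R$ and all $n$.*

*In particular, $\mathbb EN^r$ is always finite when $0<r<\kappa_*$, and is infinite for all sufficiently wide boundaries when $r>\kappa_*$.*

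*Proof.* We change the linear drift, as is usual for Gaussian quadratic functionals (see, for example, Bercu and Rouault, 2002). Let $\mathsf P^F_u$ be the law under which $U$ has drift $FU$. Its density $\mathcal L_\tau$ with respect to $\mathsf P_u$ on $[0,\tau]$ satisfies
$$
\log\mathcal L_\tau=\int_0^\tau U^\top(F^\top+\tfrac12I)\,dU+\frac12\int_0^\tau U^\top(\tfrac14I-F^\top F)U\,ds.\tag{2}
$$
For $F=(\Omega-\frac12I)V^{-1}$ we have $FV+VF^\top=-I$. Hence $F$ is stable, with invariant law $N(0,V)$. The ergodic theorem and the martingale strong law give, under $\mathsf P_u^F$,
$$
\frac{X_\tau}{\tau}\to\mathcal D(V,\Omega),\qquad
\frac{\log\mathcal L_\tau}{\tau}\to\tfrac12\operatorname{tr}\{(F+\tfrac12I)V(F+\tfrac12I)^\top\}=\mathcal I(V,\Omega).\tag{3}
$$
With a common driving noise both quantities are quadratic polynomials in $u$. The almost sure convergence is therefore uniform over $|u|\le1$.

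*(i)* We may assume $\kappa_*>0$. We first find an $F$ for which
$$
\log\mathcal L_\tau=hX_\tau+w(U_\tau)-w(U_0)+\kappa\tau,\tag{4}
$$
where $w$ is a quadratic form, and $\kappa$ equals $\kappa_*$ if this is finite and is arbitrarily large otherwise. By (1), (2) and Itô's formula, an identity of the form (4) holds whenever
$$
F^\top-F=2hK,\qquad\tfrac14I-F^\top F=hM.\tag{5}
$$

Suppose $\kappa_*<\infty$. The sublevel sets of $\mathcal I$ are compact, so there is a minimiser. The affine function $\mathcal D$ is nonconstant, so there is a Lagrange multiplier $h$. The conditions for stationarity in $\Omega$ and $V$ are
$$
-\tfrac12(V^{-1}\Omega+\Omega V^{-1})=hK,\qquad
\tfrac18(I-V^{-2})-\tfrac12V^{-1}\Omega^\top\Omega V^{-1}=\tfrac h2M.
$$
These are exactly (5). Dividing (4) by $\tau$ and using (3) gives $\kappa=\kappa_*$.

Suppose $\kappa_*=\infty$. After exchanging Q and P if necessary, $\mathcal D$ is everywhere negative. Hence $K=0$, $M\preceq0$, $\nu\ge0$ and $(M,\nu)\ne(0,0)$. For $h>0$, the matrix $F=-(\frac14I-hM)^{1/2}$ solves (5), and
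$$
\kappa=\tfrac12h\nu+\tfrac12\operatorname{tr}\{(\tfrac14I-hM)^{1/2}-\tfrac12I\}\to\infty\quad\text{as }h\to\infty.
$$

Now fix $\epsilon\in(0,1/2)$. The covariance matrix of $(U_1,\ldots,U_j)$ has norm bounded in $j$, so $\mathbb E\exp(c\sum_{i\le j}|U_i|^2)\le e^{Cj}$. Therefore, outside an event of probability $O(\exp(-c\epsilon\tau^{3/2}))$, there are integers $i\le\epsilon\tau$ and $j\in[(1-\epsilon)\tau,\tau]$ with $|U_i|,|U_j|\le\tau^{1/4}$.

For each such pair, apply (4) on $[i,j]$ and use the fact that the density has mean one. This gives
$$
\Pr\big(|X_j-X_i|\le L,\ |U_i|\vee|U_j|\le\tau^{1/4}\big)\le\exp\{|h|L+C\tau^{1/2}-\kappa(1-2\epsilon)\tau\}.
$$
Summing over the pairs and letting $\epsilon\to0$ shows that $\limsup\tau^{-1}\log\Pi(\tau,L)\le-\kappa_*$ for every $L$. Lemma 2(a) proves (i).

*A steering argument.* For $\sigma>0$ and a multiple $T$ of $\ell$, let
$$
\mathcal E^\pm=\Big\{\sup_{s\le T}|X_s\mp\sigma s|<\sigma T/4,\ |U_T|<1\Big\}.
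$$
Suppose $\mathsf P_u(\mathcal E^\pm)\ge2p$ for all $|u|\le1$. Start from $\mathcal E_0=\{|U_0|\le1\}$. On each successive interval of length $T$, require the shifted event $\mathcal E^-$ if $X$ starts the interval nonnegative, and $\mathcal E^+$ otherwise. By induction $|X|\le5\sigma T/4$ at the endpoints, and $|X|\le2\sigma T$ throughout. For all $R$ at least some $R_1$, Lemma 2(b) gives
$$
\Pr\Big(\max_{i\le n}|\Delta_i|\le2\sigma T+\delta_R\Big)\ge c\,n^{-\log(1/p)/T}.\tag{6}
$$

*(ii)* If $(K,M)\ne(0,0)$, perturb a minimiser to obtain two points with $\mathcal D=\pm\sigma$ and $\mathcal I<\kappa_*+\epsilon/2$. By (3), under each corresponding law the event $\mathcal E^\pm\cap\{\mathcal L_T\le e^{(\kappa_*+\epsilon/2)T}\}$ has probability bounded below, uniformly over $|u|\le1$ and large $T$. We may therefore take $p=e^{-(\kappa_*+\epsilon)T}$ in (6).

If $K=M=0$, then $\nu=\kappa_*=0$. Use $\{\sup_{s\le T}|U_s|\le T,\ |U_T|<1\}$ in place of $\mathcal E^\pm$. Its probability exceeds $2e^{-\epsilon T}$ for large $T$, and by (1) repeating it keeps $X$ bounded.

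This proves (ii) for $R\ge R_1$. For smaller $R$, use the construction for $R_1$ and add to $\mathcal E_0$ the condition $\sum_{t=2}^{R_1}|D(\hat\theta_{t-1},Z_t)|\le L_1$. For large $L_1$ we still have $\Pr(\mathcal E_0)>\eta_0$, and it suffices to increase $L_0$ by $L_1$.

*(iii)* Take $T=\ell$ and $2\sigma\ell<\min(a,b)$. Since $K$ is antisymmetric, $\int U^\top K\,dU$ is also a Stratonovich integral. By the support theorem of Stroock and Varadhan (1972), $(U,X)$ lies with positive probability in any uniform neighbourhood of a pair obtained by evaluating the second line of (1) along a smooth path from $u$.

Start with the path $(1-s/\ell)u$. In coordinates $i,j$ with $K_{ij}\ne0$, add the loops
$$
k^{-1}\big(\cos(k^2\vartheta(s))-1,\ \sin(k^2\vartheta(s))\big),
$$
where $\vartheta$ is smooth and $\vartheta(0)=0$. As $k\to\infty$ the loops vanish uniformly, and their effect on (1) tends uniformly to $K_{ij}\vartheta(s)$. Choosing $\vartheta$ to make the total equal to $\pm\sigma s$ shows that $\mathsf P_u(\mathcal E^\pm)>0$.

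The events are open and the paths depend continuously on $u$. These probabilities are therefore lower semicontinuous, and bounded below on $|u|\le1$. Now (6) applies. ∎

With one parameter the critical moment has a closed form.

**Corollary 1.** *Suppose that $\theta$ is scalar, that $H\,\mathbb E\iota_t^2=-\mathbb E(g_t\iota_t)\ne0$, and that the squared correlation $\mathrm{eff}$ of $g_t$ and $\iota_t$ is less than one. Then*
$$
\kappa_*=\frac14\Big(\frac1{\sqrt{1-\mathrm{eff}}}-1\Big).
$$
*Thus $\mathbb EN$ is always finite if $\mathrm{eff}>24/25$, and is infinite for wide boundaries if $\mathrm{eff}<24/25$.*

The condition on $H$ is the usual information identity when Q is the true forecast and P is a regular one-parameter model containing it, fitted by maximum likelihood. In that case $\mathrm{eff}$ is the asymptotic efficiency of the minimum score estimator.

## 4. Matched Estimation

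Throughout this section $K=M=0$, so that
$$
X_s=\tfrac12\{q(U_s)-q(U_0)-\nu s\}.\tag{7}
$$
Rotate coordinates so that $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_d)$. Here $\kappa_*$ is infinite if $\nu\ne0$ and zero if $\nu=0$. We now obtain finer results, for arbitrary fixed boundaries.

### 4.1. Unequal Effective Dimensions

Label the methods so that $\nu>0$. Define
$$
\rho(\lambda;L)=\frac1{|\lambda|}+\frac{4\pi^2|\lambda|}{L^2},\qquad
\rho_\pm=\min_{j:\,\pm\lambda_j>0}\rho(\lambda_j;L),\qquad
\bar\rho=\Big(\frac1{\rho_+}+\frac1{\rho_-}\Big)^{-1},
$$
with $\rho_-=\infty$ if no eigenvalue is negative.

**Theorem 2.** *(i) For every $R$,*
$$
\limsup_{n\to\infty}\frac{\log\Pr(N>n)}{\log^2n}\le-\frac{\nu\bar\rho}{16}.
$$

*(ii) For every sufficiently large fixed $R$, the corresponding limit inferior is at least $-\nu\rho_+/16$. In particular, if $\Lambda\succeq0$, as for nested models, then*
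$$
\log\Pr(N>n)\sim-\frac\nu{16}\min_{\lambda_j>0}\Big(\frac1{\lambda_j}+\frac{4\pi^2\lambda_j}{L^2}\Big)\log^2n.
$$

*(iii) If $R\to\infty$, $n/R\to\infty$ and $\log n=O(\log R)$, then, whatever the signs of the eigenvalues,*
$$
\log\Pr(N>n)\sim-\frac{\nu\bar\rho}{16}\log^2(n/R).
$$

For nested models, the eigenvalue that governs long runs is thus the one nearest to $L/(2\pi)$ on a logarithmic scale. When both signs occur, the bound in (iii) is attained by paths that begin with a large estimation error in Q, lose it slowly, and then acquire one in P.

The lower bounds use the following lemma. Write $\mathcal A_j=\{u:|u_i|\le1\text{ for }i\ne j\}$.

**Lemma 3.** *Let $0<\epsilon\le L/32$.*

*(a) There is an $x_\epsilon$ such that, if $\lambda_j\ne0$, $u\in\mathcal A_j$, $|u_j|\ge x_\epsilon$ and $|y|\le L/2-4\epsilon$, then*
$$
\mathsf P_u\Big(\sup_{s\le\ell}|y+X_s|\le\tfrac L2-\epsilon,\ |y+X_\ell|\le\tfrac L8,\ U_\ell\in\mathcal A_j\Big)
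\ge\exp\Big\{-\frac\ell8\rho(\lambda_j;L-8\epsilon)|\lambda_j|u_j^2\Big\}.
$$

*(b) If $\lambda_j>0$ and $T>0$, then $\mathsf P_u(\sup_{s\le T}|X_s|\le\epsilon,\ U_T\in\mathcal A_j)$ is bounded away from zero on every bounded subset of $\{u:q(u)+\nu T\ge0\}$.*

*Proof of Theorem 2. (i)* Let $\mathsf P^0$ be the law under which $U$ is a Brownian motion started from $N(0,I)$. The density of the stationary Ornstein–Uhlenbeck law with respect to $\mathsf P^0$ is
$$
\exp\Big\{\tfrac14(|U_0|^2-|U_\tau|^2)+\tfrac d4\tau-\tfrac18\int_0^\tau|U_s|^2ds\Big\}.\tag{8}
$$
Under $\mathsf P^0$, the process $X$ is a martingale with quadratic variation $\int|\Lambda U|^2ds$.

If the range of $X$ is at most $L$, then $X$ stays in one of finitely many intervals $|x-z|\le L/2+\epsilon$ containing zero. Fix one and put $L'=L+4\epsilon$. The process
$$
\cos\Big(\frac{\pi(X_\tau-z)}{L'}\Big)\exp\Big(\frac{\pi^2}{2L'^2}\int_0^\tau|\Lambda U_s|^2ds\Big),
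$$
stopped at its first zero, is a nonnegative $\mathsf P^0$-supermartingale starting at a value at most one. The cosine is bounded below on the interval, and $\mathbb Ee^{|U_0|^2/4}<\infty$. By (8), the probability of staying in the interval is therefore at most
$$
C_\epsilon\exp\Big\{\tfrac d4\tau-\tfrac18\inf\int_0^\tau U_s^\top\big(I+4\pi^2\Lambda^2/L'^2\big)U_s\,ds\Big\},
$$
where the infimum is over paths that stay there.

Let $\rho'_\pm$ and $\bar\rho'$ be the constants for the width $L'$. The integrand is at least $\rho'_+q(U_s)$ when $q(U_s)\ge0$, and at least $\rho'_-|q(U_s)|$ otherwise. By (7), $q(U_s)=q(U_0)+\nu s+O(1)$ on these paths. The integral is consequently at least
$$
\frac\nu2\min_{0\le x\le\tau}\{\rho'_-x^2+\rho'_+(\tau-x)^2\}-O(\tau)=\frac{\nu\bar\rho'}2\tau^2-O(\tau).
$$
When $\Lambda\succeq0$ we have $q(U_0)\ge0$, and the minimum is read at $x=0$. Letting $\epsilon\to0$ gives
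$$
\limsup_{\tau\to\infty}\tau^{-2}\log\Pi(\tau,L)\le-\nu\bar\rho/16.\tag{9}
$$
Lemma 2(a) and the continuity of $\bar\rho$ in $L$ prove (i).

*(ii)* Let $j$ attain $\rho_+$, put $\epsilon_0=\min(a,b)/32$, and take $R\ge R_0$ with $\delta_R<\epsilon_0$. Write $y_k=\tilde\Delta_{k\ell}+(a-b)/2$. Let $\mathcal S_k$ be the subevent of $\mathcal G_k$ on which SSRE has not stopped by logarithmic time $k\ell$ and
$$
|U_0|\le1,\qquad|y_k|\le L/2-4\epsilon_0,\qquad U_{k\ell}\in\mathcal A_j.
$$
On $\mathcal S_k$, equation (7) gives $|\lambda_jU_{k\ell,j}^2-\nu k\ell|\le C$, with $C$ independent of $k$ and $R$. Choose $k_0$, independently of $R$, so that this forces $|U_{k\ell,j}|\ge x_{\epsilon_0}$ for $k\ge k_0$, and so that $\nu k_0\ell\ge\|\Lambda\|$. Lemma 3(b) and Proposition 1(c) give $\Pr(\mathcal S_{k_0})>0$ for large $R$.

Apply Lemma 3(a) with $y=y_k$. On $\mathcal S_k$ we obtain
$$
\Pr(\mathcal S_{k+1}\mid\mathscr F_k)\ge p_k(\epsilon)-\eta_k,\qquad
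p_k(\epsilon)=\exp\{-\tfrac\ell8\rho(\lambda_j;L-8\epsilon)(\nu k\ell+C)\}.
$$
This holds with $\epsilon=\epsilon_0$ for all $k\ge k_0$. It also holds with any smaller $\epsilon$ for all large $k$, since eventually $m_{k+1}^{-1/100}<\epsilon$ and $|U_{k\ell,j}|\ge x_\epsilon$.

For large $R$ we have $\eta_k\le p_k(\epsilon_0)/2\le p_k(\epsilon)/2$ for all $k$ simultaneously. Multiply the bounds up to $k=\lceil\tau_n/\ell\rceil$, let $n\to\infty$, and then let $\epsilon\to0$.

*(iii)* By Proposition 1(b), $\sup_s|\tilde\Delta_s-X_s|\le\delta_R$ outside an event of probability $O(\exp(-R^{2\gamma}))$. This is negligible because $\tau=\tau_n=O(\log R)$. The upper bound follows from (9).

For the lower bound it suffices to keep $X$ in $[-a+\epsilon,b-\epsilon]$, with $\epsilon\le\epsilon_0$ fixed. Let $i$ and $j$ attain $\rho_-$ and $\rho_+$, and let $\tau_0$ be the multiple of $\ell$ nearest to $\tau\rho_+/(\rho_++\rho_-)$. Require
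$$
U_0\in\mathcal A_i,\qquad\nu\tau_0\le|\lambda_i|U_{0,i}^2\le\nu\tau_0+1,
$$
an event of probability $e^{-O(\tau)}$. While $X$ remains in the strip, $q(U_s)=\nu(s-\tau_0)+O(1)$.

Take a large multiple $T$ of $\ell$, independent of $\tau$. Apply Lemma 3(a) along axis $i$ until time $\tau_0-T$, when $U$ lies in a fixed bounded set. Apply Lemma 3(b) on $[\tau_0-T,\tau_0+T]$, and then Lemma 3(a) along axis $j$. The logarithm of the resulting probability is at least
$$
-\frac\nu{16}\big\{\rho(\lambda_i;L-8\epsilon)\tau_0^2+\rho(\lambda_j;L-8\epsilon)(\tau-\tau_0)^2\big\}-O(\tau).
$$
If $\Lambda\succeq0$, take $\tau_0=0$, start from $|U_0|\le1$, and begin with Lemma 3(b) on $[0,T]$. In either case, letting $\epsilon\to0$ gives the constant $\nu\bar\rho/16$. ∎

### 4.2. Equal Effective Dimensions

Now let $\nu=0$ and $\Lambda\ne0$, so that $\lambda_{\min}<0<\lambda_{\max}$. For an open set $O$, let
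$$
\mu(O)=\inf\{\tfrac12\mathbb E|\nabla f(U_0)|^2:f\in C_c^\infty(O),\ \mathbb Ef(U_0)^2=1\}
$$
be the bottom of the Dirichlet spectrum of $U$ on $O$. Put
$$
O_z=\{u:z<q(u)/2<z+L\},\qquad\kappa(L)=\inf_z\mu(O_z).
$$

**Theorem 3.** *(i) For every $R$, $\Pr(N>n)\le n^{-\kappa(L)+o(1)}$.*

*(ii) For each $\epsilon>0$ and all sufficiently large $R$, $\Pr(N>n)\ge cn^{-\kappa(L)-\epsilon}$ for all $n$.*

*(iii) The exponent satisfies*
$$
0<\kappa(L)\le\frac{\pi^2\operatorname{tr}\Lambda^2}{2L^2},\qquad
\lim_{L\to\infty}\frac{\log\kappa(L)}L=-\frac1{\lambda_{\max}-\lambda_{\min}}.
$$

*Proof. (i)* If the range of $X$ is at most $L$, then $U$ stays in one of the sets
$$
O^{(i)}=\{i\epsilon<q/2<i\epsilon+L+2\epsilon\},\qquad i\in\mathbb Z.
$$
By the spectral theorem, it stays in $O^{(i)}$ until time $\tau$ with probability at most $e^{-\mu(O^{(i)})\tau}\Pr(U_0\in O^{(i)})$. Summing over $i$ gives
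$$
\Pi(\tau,L)\le(L/\epsilon+3)\,e^{-\kappa(L+2\epsilon)\tau}.
$$
The substitution $f=e^{|u|^2/4}\varphi$ shows that
$$
\mu(O)+\frac d4=\inf_{\varphi\in C_c^\infty(O)}\frac{\int(\frac12|\nabla\varphi|^2+\frac18|u|^2\varphi^2)\,du}{\int\varphi^2\,du}.
$$
Dilating $\varphi$ gives $\kappa(L)+d/4\le r\{\kappa(rL)+d/4\}$ for $r\ge1$. Hence $\liminf_{\epsilon\downarrow0}\kappa(L+\epsilon)\ge\kappa(L)$, and Lemma 2(a) proves (i).

*(ii)* Choose $z$ and a component of $O_z$ on which $\mu<\kappa(L)+\epsilon/2$. This component contains a point $u^*$ with $q(u^*)/2=z+a$, because moving outwards along a coordinate of the appropriate sign changes $q$ monotonically to any desired value.

Choose a bounded connected open set $O\ni u^*$, with closure in the component, such that $\mu(O)<\kappa(L)+\epsilon/2$. Let $\Gamma\subset O$ be a small closed ball about $u^*$. If $U_0\in\Gamma$ and $U$ stays in $O$, then $X$ stays in a fixed compact subset of $(-a,b)$.

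The transition density of $U$ killed outside $O$, multiplied by $e^{\mu(O)T}$, converges uniformly on $\Gamma\times\Gamma$ to a positive continuous function. This is the ground state term of its eigenfunction expansion. For a large multiple $T$ of $\ell$, it follows that
$$
\inf_{u\in\Gamma}\mathsf P_u(U_s\in O\text{ for }s\le T,\ U_T\in\Gamma)\ge2e^{-(\kappa(L)+\epsilon)T}.
$$
Apply Lemma 2(b) with $\mathcal E_0=\{U_0\in\Gamma\}$.

*(iii)* The Gaussian Poincaré inequality and Cauchy–Schwarz give $\mu(O_z)\ge\frac12\Pr(U_0\notin O_z)$. This probability is positive and continuous in $z$, and tends to one as $|z|\to\infty$. Thus $\kappa(L)>0$.

The functions $f_z=\sin\{\pi(q/2-z)/L\}\mathbf 1_{O_z}$ are admissible by approximation, and
$$
\int\mathbb Ef_z^2\,dz=\frac L2,\qquad
\int\tfrac12\mathbb E|\nabla f_z|^2\,dz=\frac{\pi^2}{2L^2}\,\mathbb E|\Lambda U_0|^2\,\frac L2.
$$
Their ratio is the stated upper bound.

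Finally, as $x\to\infty$,
$$
\log\Pr(q(U_0)/2>x)\sim-\frac{x}{\lambda_{\max}},\qquad
\log\Pr(q(U_0)/2<-x)\sim-\frac{x}{|\lambda_{\min}|}.
$$
Put $z_*=L\lambda_{\min}/(\lambda_{\max}-\lambda_{\min})$. Both $\{q/2\le z_*\}$ and $\{q/2\ge z_*+L\}$ then have probability $\exp\{-L/(\lambda_{\max}-\lambda_{\min})+o(L)\}$. Every $O_z$ misses one of them, so the Poincaré bound gives one half of the limit.

For the other half use $f=\min\{1,\operatorname{dist}(q/2,(z_*,z_*+L)^c)\}$. Then $\mathbb Ef^2\to1$ and
$$
\mathbb E|\nabla f|^2\le\mathbb E\big[|\Lambda U_0|^2;\ q(U_0)/2\notin(z_*+1,z_*+L-1)\big].
$$
Hölder's inequality bounds this at the same exponential rate. ∎

## 5. Examples

In the first two examples the forecasts are Gaussian with unit variance, are fitted by least squares, and are judged by the logarithmic score. Estimation is then matched. Assumption A3 follows from the least squares formula and (10) in the Appendix.

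### 5.1. Example 1: Nested Autoregressions

Let the data be a stationary Gaussian AR($p$) process with unit innovation variance. Let Q fit $p$ lags and let P fit $p+r$ lags, with $r\ge1$. Then $\Lambda$ is a projection of rank $r$, and for every large fixed $R$,
$$
\Pr(N>n)=\exp\Big\{-\frac r{16}\Big(1+\frac{4\pi^2}{L^2}+o(1)\Big)\log^2n\Big\}.
$$
All moments are finite, but $\mathbb Ee^{sN}=\infty$ for every $s>0$.

### 5.2. Example 2: Two Irrelevant Indicators

Let the outcome and two predictors be independent standard normal variables, independent over time. Let each method regress on its own predictor. Then $\Lambda=\operatorname{diag}(-1,1)$ and $\kappa(L)\le\pi^2/L^2$.

The balanced boundaries $k_u=1/k_l=(1-\beta)/\beta$ with $\beta=0.1$ have $L=2\log9$, so $\kappa(L)<0.52$. SSRE terminates almost surely, but for large $R$ even $\mathbb EN^{0.52}$ is infinite. As $\beta\to0$, Theorem 3(iii) gives $\kappa(L)=\beta^{1+o(1)}$.

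### 5.3. Example 3: Likelihood Fitting with CRPS Evaluation

Let the $Y_t$ be independent $N(0,1)$ variables. Let Q forecast $N(0,1)$ and let P forecast $N(\hat\theta_{t-1},1)$. The continuous ranked probability score (CRPS) of $N(\theta,1)$ is $S(y-\theta)$, where $S'=2\Phi-1$ and $\Phi$ is the standard normal distribution function. Thus
$$
g_t=2\Phi(Y_t)-1,\qquad\mathbb Eg_t^2=1/3,\qquad H=-1/\sqrt\pi.
$$

If $\hat\theta$ minimises the past CRPS over $[-1,1]$, estimation is matched and $\Lambda=\sqrt\pi/3$. Every moment of $N$ is finite, by Theorem 2.

If $\hat\theta$ is the sample mean, then $\iota_t=Y_t$ and $\mathbb E(g_t\iota_t)=1/\sqrt\pi$. Corollary 1 applies with $\mathrm{eff}=3/\pi$, and
$$
\kappa_*=\frac14\Big(\sqrt{\frac\pi{\pi-3}}-1\Big)\approx0.928.
$$
Hence $\mathbb EN=\infty$ for all sufficiently wide boundaries, whatever the training sample size.

With the labels exchanged, this example satisfies the hypothesis $\mathcal H_P$ of Frazier and Poskitt (2025), by propriety and Jensen's inequality. The statistic is nondegenerate and can cross the upper boundary at every step, so the example contradicts their Corollary 1 as stated. The proof of their Proposition 1 bounds the probability of continuing by a product of marginal probabilities, a step that is not valid for these dependent events.

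## 6. Conclusion

When two methods learn the same forecast, the duration of SSRE is governed by their estimation errors. Fitting by the evaluation score gives finite moments of every order if the effective dimensions differ. Another fitting loss, or equal effective dimensions, can make the mean infinite. In those cases a sample size rule based on $\mathbb EN$ is unavailable, and truncation should be part of the design.

The analysis is limited to smooth scores and one-step forecasts. Three constants are bounded here but not identified: the power in Theorem 1 at fixed boundaries, the constant in Theorem 2 at fixed $R$ when $\Lambda$ is indefinite, and the power in Theorem 3 at fixed $R$. The theorems give their exact values in the wide-boundary or large-$R$ limit.

## Appendix: Proofs

We use two published coupling results.

*Berbee (1979).* Given a random vector $\zeta$, a $\sigma$-field $\mathscr A$ and an independent uniform variable, there is a copy of $\zeta$, measurable with respect to these three, that is independent of $\mathscr A$. It differs from $\zeta$ with probability equal to the absolute regularity coefficient between $\mathscr A$ and $\sigma(\zeta)$.

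*Zaitsev (1987, Theorem 1.1, combined with Strassen's theorem).* Consider a sum of independent centred vectors in $\mathbb R^d$, each bounded by $w$. For each $x>0$ it can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $c_1e^{-c_2x/w}$. The constants depend only on $d$.

**Concentration bounds.** A sub-Weibull function of $Z_t$ is $\prec1$. Let $\mathcal J\subset\{1,\ldots,m\}$ be deterministic, let $f(Z_t)$ be centred and sub-Weibull, and let $v_t$ be predictable with $v_t\prec v$. Then
$$
\sum_{t\in\mathcal J}f(Z_t)\prec|\mathcal J|^{1/2},\qquad
\sum_{t\in\mathcal J}v_t^\top\xi_t\prec v|\mathcal J|^{1/2}.\tag{10}
$$
For the first bound, truncate at $m^\epsilon$ and recentre. Split $\mathcal J$ into residue classes modulo $\lceil m^\epsilon\rceil$, make the terms in each class independent by Berbee's lemma, and apply Hoeffding's inequality.

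For the second, truncate $v_t$ at $m^\epsilon v$ and $\xi_t$ at $m^\epsilon$. The conditional mean of the truncated $\xi_t$ is $\prec m^{-1}$ by Markov's inequality. Subtract it and apply Azuma's inequality. The analogous bound for Itô integrals follows from the exponential martingale inequality.

**Proof of Lemma 1.** Apply (10) on a grid of mesh $1/m$ and interpolate using the derivative bounds. The sample averages of $l$, $\nabla l$ and $\nabla^2l$ then differ from their expectations by $\prec m^{-1/2}$, uniformly in $\theta$.

Outside an event of probability $C\exp(-m^c)$, the minimiser therefore lies in a small fixed ball about $\theta_0$ on which the sample Hessian exceeds $H_l/2$. The first-order condition gives $\hat\theta_m-\theta_0\prec m^{-1/2}$. Expanding that condition to second order gives $r_m\prec m^{-1}$. ∎

**Proof of Proposition 1.** *Step 1: partial sums.* Put $W_t=\sum_{i\le t}\xi_i$ and $m_{-1}=0$. We construct a Brownian motion $\mathbb W$ on each block $(m_{k-1},m_k]$ by the usual blocking method. Write $m=m_k$. Bounded values of $m$ can be absorbed in the constants, using an independent Brownian path on such blocks.

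Cut the block into cells of length $\lfloor m^{1/4}\rfloor$. Discard the incomplete last cell and the first $\lfloor m^{1/8}\rfloor$ terms of every cell. There are $O(m^{7/8})$ discarded terms, so their partial sums are $\prec m^{7/16}$.

By successive applications of Berbee's lemma, replace the remaining cell sums by copies that are independent of each other and of everything used in earlier blocks. The failure probability is at most $m\beta_{\rm mix}(\lfloor m^{1/8}\rfloor)$. Each copy is $\prec m^{1/8}$. Truncating it at $m^{1/4}$ therefore changes its mean and covariance by less than any power of $1/m$, by Cauchy–Schwarz. Truncate and recentre.

Collect the cells into $O(m^{1/8})$ consecutive groups, each spanning at most $m^{7/8}$ observations. Apply Zaitsev's theorem to each group with $x=m^{1/3}$, using independent auxiliary variables. By A4, the Gaussian vector for a group of length $g$ has covariance $g\{I+O(m^{-1/8})\}$. Rescaling it to have covariance $gI$ changes it by $\prec m^{5/16}$.

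Take these vectors as increments of $\mathbb W$, and complete the block with independent Brownian bridges and a final independent Brownian piece. The accumulated error at group endpoints is $\prec m^{1/8+1/3}=m^{11/24}$. Oscillations within a group are $\prec m^{7/16}$, which is smaller.

Let $\mathscr F_k$ be generated by $Z_1,\ldots,Z_{m_k}$ and the auxiliary variables of blocks $0,\ldots,k$. The increments of $\mathbb W$ on block $k$ are $\mathscr F_k$-measurable and, for $k\ge1$, independent of $\mathscr F_{k-1}$.

Now sum the errors over the blocks with $m^{1/2}\le m_j\le m$. On the earlier blocks, $W$ and $\mathbb W$ are both $\prec m^{1/4}$. Therefore
$$
\sup_{t\le m}|W_{\lfloor t\rfloor}-\mathbb W(t)|\prec m^{11/24}.\tag{11}
$$
Setting $U_s=(Re^s)^{-1/2}\mathbb W(Re^s)$ and $B_s=\int_R^{Re^s}t^{-1/2}d\mathbb W(t)$ proves (a).

*Step 2: scores.* For $t\in[m/2,m]$ put $x_t=W_t/t$ and $y(t)=\mathbb W(t)/t$. Both are $\prec m^{-1/2}$. By A2 and A3,
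$$
D(\hat\theta_{t-1},Z_t)=x_{t-1}^\top A\xi_t+\tfrac12x_{t-1}^\top J^\top H_tJx_{t-1}+r_{t-1}^\top g_t+\zeta_t,\qquad\zeta_t\prec m^{-3/2}.
$$
Partial sums of the last two terms over the block are $\prec m^{-1/2}$, using (10). In the original time scale,
$$
dX=y^\top A\,d\mathbb W+\tfrac12y^\top J^\top HJy\,dt.
$$

Divide the block into about $\varrho=m^{1/48}$ nearly equal pieces with integer endpoints. On each piece, $x$ and $y$ differ from their initial values by $\prec(m\varrho)^{-1/2}$. Freeze them at those values. Three errors arise, each bounded uniformly over the block.

- Freezing changes the martingale terms by $\prec\varrho^{-1/2}$, by (10) and its Itô analogue. It changes the quadratic terms by $\prec m\cdot m^{-1/2}(m\varrho)^{-1/2}=\varrho^{-1/2}$.
- Replacing $H_t$ by $H$ in the frozen sum costs $\prec\varrho\,m^{-1}(m/\varrho)^{1/2}$, by (10).
- By (11), the two frozen expressions differ by $\prec m^{-1/24}$ on each piece, and so by $\prec m^{-1/48}$ in total.

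Thus $e_k\prec m^{-1/96}$, which proves (b).

*Step 3: conditional bounds.* Define
$$
\Psi_k=\sum_{j\ge\max(k,1)}\frac{\Pr(e_j>m_j^{-1/100}\mid\mathscr F_k)}{\eta_{k+1}\cdots\eta_j},\qquad
\mathcal G_k=\{\Psi_0<1,\ldots,\Psi_k<1\},
$$
an empty product being one. For $k\ge1$ the term $j=k$ is an indicator, so $\Psi_k<1$ implies $e_k\le m_k^{-1/100}$.

For large $R$, part (b) gives
$$
\mathbb E\Psi_0\le C\sum_{j\ge1}\exp(-m_j^{2\gamma}+Cm_j^\gamma)\le\eta_0.
$$
Also $\mathbb E(\Psi_{k+1}\mid\mathscr F_k)\le\eta_{k+1}\Psi_k$. By Markov's inequality, $\Pr(\mathcal G_0^c)\le\eta_0$ and $\Pr(\mathcal G_{k+1}^c\mid\mathscr F_k)\le\eta_{k+1}$ on $\mathcal G_k$. Since $\sum_{j>k}\eta_j\le\eta_k$ for large $R$, part (c) follows. ∎

**Proof of Corollary 1.** Take the first coordinate of $\xi_t$ proportional to $\iota_t$. Then
$$
A=\begin{pmatrix}\nu&\sigma\\0&0\end{pmatrix},\qquad
J^\top HJ=\begin{pmatrix}-\nu&0\\0&0\end{pmatrix},\qquad
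\mathrm{eff}=\frac{\nu^2}{\nu^2+\sigma^2}.
$$
Put $\Xi=\Omega+(V-I)/2$ and $v=V_{11}$. The constraint becomes $\Xi_{21}=\nu/(2\sigma)$, and $\Xi_{11}=(v-1)/2$. Since $V^{-1}\succeq\operatorname{diag}(1/v,0)$,
$$
\mathcal I=\tfrac12\operatorname{tr}(\Xi V^{-1}\Xi^\top)\ge\frac{(v-1)^2+\nu^2/\sigma^2}{8v}.
$$
For each $v>0$, equality is attained by taking
$$
F=\begin{pmatrix}-1/(2v)&0\\ \nu/(2\sigma v)&-1/2\end{pmatrix},
$$
with $V$ its invariant covariance and $\Omega=FV+I/2$. The minimum over $v$ is $\{(1+\nu^2/\sigma^2)^{1/2}-1\}/4$. The statements about $\mathbb EN$ follow from Theorem 1. ∎

**Proof of Lemma 3.** An Ornstein–Uhlenbeck process stays within any given distance of a continuous path with the same starting point with positive probability. This probability is bounded below over any relatively compact family of paths.

*(a)* Apply this fact to paths that contract the coordinates $i\ne j$ slightly towards zero. With probability at least $c_\epsilon$ these coordinates end in $[-1,1]$, and their total contribution to (7) stays within $\epsilon$ of zero. They are independent of coordinate $j$.

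Write $U_{s,j}=u_j+v_s$ and $w_s=\lambda_ju_jv_s-\nu s/2$. The rest of (7) is $w_s+\lambda_jv_s^2/2$. Consider the event
$$
\mathcal E=\Big\{\sup_{s\le\ell}|y+w_s|<L/2-3\epsilon,\ |y+w_\ell|\le L/16\Big\}.
$$
On $\mathcal E$ we have $|u_jv_s|\le C$, so $|\lambda_j|v_s^2/2\le\epsilon$ when $|u_j|$ is large. Together with the event for the other coordinates, $\mathcal E$ therefore implies the required event.

Under the law that makes $v$ a Brownian motion with drift $\nu/(2\lambda_ju_j)$, the process $w$ is a driftless Brownian motion with variance rate $\lambda_j^2u_j^2$. The point $y$ is at distance at least $\epsilon$ from the ends of the interval in $\mathcal E$. For large $|u_j|$, the sine expansion of the killed heat kernel shows that $\mathcal E$ has probability at least
$$
c_\epsilon\exp\Big\{-\frac{\pi^2\lambda_j^2u_j^2\ell}{2(L-6\epsilon)^2}\Big\}
$$
under this law.

On $\mathcal E$, the density for removing the drift is bounded below. By the scalar form of (8), the density for then passing to the Ornstein–Uhlenbeck law is at least $c\exp(-u_j^2\ell/8)$. Multiply these bounds. For large $|u_j|$ the constant factors are absorbed by replacing $6\epsilon$ with $8\epsilon$.

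*(b)* Define a continuous path from $u$ by $u_i(s)=u_i\sqrt{1-s/T}$ for $i\ne j$, and
$$
\lambda_ju_j(s)^2=(1-s/T)\lambda_ju_j^2+(s/T)\{q(u)+\nu T\},
$$
keeping the sign of $u_j(s)$ constant. Along this path $q(u(s))=q(u)+\nu s$, so (7) vanishes, and the path ends on axis $j$. As $u$ ranges over a bounded set these paths form a relatively compact family. A sufficiently narrow tube about them gives the claim. ∎
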